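# Achieving the Instance-Optimal Regret in Multi-Armed Bandits with a Known Optimal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which the optimal mean is known and the gaps $\Delta_i$ are not. The regret can then stay bounded for all time, but its optimal size has been open since Bubeck, Perchet and Rigollet (2013) withdrew the proof of their lower bound. We determine it by applying an exchange rate between regret and identification error, similar to that of Zhong, Cheung and Tan (2021), to each scale of gaps separately. Let $H_1=\sum_i 1/\Delta_i$, and let $\mathrm{Ent}$ be the entropy of the split of $H_1$ across dyadic scales. On every Gaussian instance, the best regret averaged over labellings is $H_1\big(\mathrm{Ent}\pm O(\log(2+\mathrm{Ent}))\big)$, even for algorithms that know all the gaps. One algorithm that knows none of them attains this order up to an additive $O(\Delta^{-1}\log\log\Delta^{-1})$, where $\Delta$ is the smallest gap. We prove that this term is unavoidable and find its sharp constant for two items.

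## 1 Introduction

Consider a workshop with $L$ candidate recipes for an alloy. One recipe reproduces a discontinued product whose mean strength is on record, and the others fall short by unknown amounts. Each batch made with a wrong recipe loses money. Because the target is known, a recipe can be rejected without comparing it to the others, so the total loss can be finite even if production never ends. How small can this loss be?

This is regret minimization (RM) with a known optimal mean. Bubeck, Perchet and Rigollet (2013) announced that regret of order $1/\Delta$ is impossible in this model, and then withdrew the proof in an erratum. Garivier, Ménard and Stoltz (2019) proved an upper bound of order $\sum_i\Delta_i^{-1}\log(e/\Delta_i)$. The best lower bound we know of has order $\sum_i\Delta_i^{-1}$.

Our approach has a parallel in a different problem. Zhong, Cheung and Tan (2021) study RM together with fixed-budget best arm identification (BAI). They show that a failure probability $e^{-\phi}$ costs regret of order $\phi/\Delta$ per item, and that an iterated-logarithm confidence bound with a tunable level pays this price.

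Our problem has no identification requirement, but it contains one implicitly. An algorithm that abandons items of gap about $2^{-r}$ must sometimes abandon the optimal item at the same stage. Making this happen with probability $e^{-\phi_r}$ costs about $\phi_r2^r$ per item. These probabilities share one budget across all scales $r$, so the $\phi_r$ behave like code lengths and the optimal regret is an entropy.

**Main contributions.**

1. We design ScaleTest$(\gamma)$, which learns how to divide the failure budget among scales. Its regret over an infinite horizon is $O\big(H_1(1+\mathrm{Ent})+\Delta^{-1}\log\log(16/\Delta)\big)$ (Theorem 4.1 and Corollary 4.2).
2. We prove that $H_1\,\mathrm{Ent}$ is necessary on every Gaussian instance, with the sharp leading constant $1$ (Theorem 5.1).
3. We prove that the additive term is necessary at almost every scale (Theorem 5.2). In particular, regret $O(1/\Delta)$ is impossible when only the optimal mean is known.

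**Novelty.** To our knowledge, these are the first valid lower bounds above order $H_1$ in this model, and the first matching upper bound. The main difficulty is that an algorithm which knows the gaps can *count* the good items it has found. The failure events at different scales then have no obvious common null distribution. We get around this with a symmetry argument that uses the nearly optimal items as witnesses.

**Literature review.** Bounded regret under side information goes back to Lai and Robbins (1984). Bubeck et al. (2013) and Bubeck and Liu (2013) obtain it when a lower bound on the gaps is also known. Lattimore and Munos (2014) obtain it for a class of structured bandits. As we recall, they also give an iterated-logarithm bound for one two-item family, so we do not claim the order of the two-item upper bound as new.

Our tests are the mixture tests of Robbins (1970). Trying items one at a time until one survives is familiar from infinite-armed bandits (Berry et al., 1997). Learning code lengths from counts, with an escape for unseen symbols, is standard in compression (Cleary and Witten, 1984).

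Iterated-logarithm lower bounds for testing are due to Farrell (1964) and were applied to BAI by Jamieson et al. (2014). We borrow the use of disjoint windows of sample sizes from Chen and Li (2015). Chen and Li (2016) introduced a gap entropy, with weights $\Delta_i^{-2}$, for the sample complexity of fixed-confidence BAI. Chen, Li and Qiao (2017) proved a nearly matching upper bound for that problem, and a lower bound for monotone algorithms. Our entropy is the analogue for regret. Our lower bound needs no monotonicity and has the exact leading constant.

## 2 Problem Setup

There are $L\ge2$ items, each with i.i.d. $1$-sub-Gaussian rewards. The largest mean is known, and we shift it to $0$. It is attained by a unique item, called item $1$ in the analysis. Item $i\ne1$ has mean $-\Delta_i$ with $\Delta_i\in(0,1]$, and $\Delta:=\min_{i\ne1}\Delta_i$. An instance is *Gaussian* if all rewards are Gaussian with variance $1$.

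If an algorithm $\pi$ pulls item $i$ a total of $N_i$ times in $T$ steps, its pseudo-regret is
$$R_T(\pi):=\sum_{i\neq1}\Delta_i\,\mathbb E N_i .$$
For an algorithm that does not use $T$, let $R_\infty:=\sup_TR_T$.

An algorithm that always pulls the same label has no regret on some instances. We therefore state lower bounds for $\bar R_T$, the average of $R_T$ over all $L!$ labellings. They then also hold for the worst labelling.

*Scale* $r\in\{0,1,\dots\}$ is the interval $B_r:=(2^{-r-1},2^{-r}]$. Let $r(i)$ be the scale containing $\Delta_i$, and let $L_r$ be the number of items at scale $r$. Call $r$ *occupied* if $L_r\ge1$. Define
$$H_1:=\sum_{i\ne1}\frac1{\Delta_i},\qquad W_r:=\sum_{i:\,r(i)=r}\frac1{\Delta_i},\qquad \mathrm{Ent}:=\sum_{r\text{ occupied}}\frac{W_r}{H_1}\log\frac{H_1}{W_r}.$$
Logarithms are natural unless marked otherwise. The letter $C$ denotes an absolute constant that may change from line to line.

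## 3 Discussion on Existing Algorithms

**Table 3.1.** Regret with a known optimal mean, up to constant factors.

| Result | Also known to the algorithm | Regret |
|---|---|---|
| Bubeck et al. (2013), $L=2$ | $\Delta$ | $1/\Delta$ |
| Bubeck and Liu (2013) | some $\varepsilon\le\Delta$ | $\sum_i\Delta_i^{-1}\log(e\Delta_i/\varepsilon)$ |
| Garivier et al. (2019) | nothing | $\sum_i\Delta_i^{-1}\log(e/\Delta_i)$ |
| One iterated-logarithm test per item | nothing | $\sum_i\Delta_i^{-1}\log\log(16/\Delta_i)$ |
| **Corollary 4.2** | nothing | $H_1(1+\mathrm{Ent})+\Delta^{-1}\log\log(16/\Delta)$ |
| Earlier lower bounds | | $H_1$ |
| **Theorem 5.1** (lower bound) | all gaps | $H_1(1+\mathrm{Ent})$ |
| **Theorem 5.2** (lower bound) | nothing | $\Delta^{-1}\log\log(16/\Delta)$ at most scales |

The fourth row follows directly from classical tests of power one, and we count it as known. It fixes the division of the failure budget in advance, so it pays the iterated logarithm for every item. Our algorithm uses rejected items to learn which scales are occupied, and pays the iterated logarithm only a bounded number of times per scale in expectation.

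## 4 The ScaleTest Algorithm

For a probability vector $\rho$ on scales, let $\tilde\rho$ be the measure that spreads mass $\rho_r$ uniformly over $B_r$. To *test* an item with $\rho$, pull it repeatedly. Let $Y_n$ be minus the sum of the first $n$ rewards observed in this test, and put
$$M_n:=\int e^{\lambda Y_n-\lambda^2n/2}\,\tilde\rho(d\lambda),\qquad \tau:=\inf\{n\ge1:M_n\ge1/\gamma\}.$$
The test stops after $\tau$ pulls. It may run forever.

**Algorithm 1: ScaleTest$(\gamma)$.** *Input:* $\gamma\in(0,1/16]$ and a probability vector $p$ on scales. Repeat the following *pass*.

1. Order the items uniformly at random, and set $c_r=0$ for all $r$.
2. For each item in this order:
   - Put $v_r=2^r\max\{c_r-1,0\}$ and $V=\sum_rv_r$.
   - Put $\rho=(p+v/V)/2$ if $V>0$, and $\rho=p$ otherwise.
   - Test the item with $\rho$. When the test stops, add $1$ to $c_r$ for every $r$ with $4^r\le16\tau$.

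**Design of algorithm.** Scale $r$ receives failure budget $\gamma\rho_r$. A test that lasts about $4^r$ steps suggests an item at scale $r$. The weight $2^r$ is, up to a constant, the regret that such an item pays per unit of $\log(1/\rho_r)$. Subtracting $1$ from the counts discards the longest test, which may be a mistaken rejection of the optimal item.

The *default prior* is $p_r=\frac{\log2}{\log(r+2)}-\frac{\log2}{\log(r+3)}$. It satisfies
$$\log(1/p_r)\le\log(r+3)+2\log\log(r+3)+1.\tag{4.1}$$

**Analysis for RM.** The algorithm treats all labellings alike, so $R_T=\bar R_T$.

**Theorem 4.1.** *Suppose $p_r>0$ at every occupied scale, and let*
$$\Lambda:=\min\Big\{\sum_{i\ne1}\frac{\log(1/p_{r(i)})}{\Delta_i},\ \ H_1\,\mathrm{Ent}+16\sum_{r\text{ occupied}}2^r\log\frac1{p_r}\Big\}.$$
*Then ScaleTest$(\gamma)$ satisfies*
$$R_\infty\le\frac{1+\gamma}{1-\gamma}\,\Lambda+CH_1\log\frac{2+\Lambda/H_1}{\gamma}.$$

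Every occupied scale has $2^r\le1/\Delta$. Using (4.1) and summing a geometric series gives the following.

**Corollary 4.2.** *With the default prior and $\gamma=1/16$, on every instance,*
$$R_\infty\le C\Big(H_1(1+\mathrm{Ent})+\frac{\log\log(16/\Delta)}{\Delta}\Big).$$

**Further observation.** Suppose a bound $\varepsilon\le\Delta$ is known, and let $s$ be its scale. Choose $p_{s-j}\ge\frac1{(j+1)(j+2)}$ for $0\le j\le s$. Theorem 4.1 then gives regret $O\big(\sum_i\Delta_i^{-1}\log\log(16\Delta_i/\varepsilon)\big)$. This replaces the logarithm in the bound of Bubeck and Liu (2013) by an iterated logarithm.

## 5 Lower Bounds on the Regret

The first bound holds for all algorithms, including those designed for the given horizon and the given multiset of gaps.

**Theorem 5.1.** *On every Gaussian instance, for every $T\ge24(4+\log L)^2H_1/\Delta$ and every algorithm,*
$$\bar R_T\ge H_1\max\Big\{\frac1{20},\ \mathrm{Ent}-4\log(1+\mathrm{Ent})-C\Big\}.$$

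The second bound limits the number of scales at which a single algorithm can do well. Fix the gaps of items $3,\dots,L$, if there are any. For $\delta\in(0,1]$ no larger than these gaps, let $\mathcal I_\delta$ be the Gaussian instance with $\Delta_2=\delta$.

**Theorem 5.2.** *There is an absolute constant $T_0$ such that the following holds for all $T\ge T_0$, all $x\ge1$ and every algorithm. At most $Cxe^x$ scales contain a $\delta\ge T^{-1/3}$ with $\bar R_T(\mathcal I_\delta)\le x/\delta$.*

**Tightness of the upper and lower bounds.** Together, the three theorems identify the leading constants.

**Corollary 5.3.**

*(i) Under the conditions of Theorem 5.1, $\inf_\pi\bar R_T(\pi)=\Theta\big(H_1(1+\mathrm{Ent})\big)$, and*
$$\Big|\frac{\inf_\pi\bar R_T(\pi)}{H_1}-\mathrm{Ent}\Big|\le C\log(2+\mathrm{Ent}).$$

*(ii) Every algorithm that does not use $T$ has*
$$\limsup_{\delta\to0}\frac{\delta\,\bar R_\infty(\mathcal I_\delta)}{\log\log(1/\delta)}\ge1 .$$
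*For ScaleTest$(\gamma)$ with the default prior, this quantity is at most $\frac{1+\gamma}{1-\gamma}$.*

*(iii) For $L=2$, as $T\to\infty$,*
$$\inf_\pi\sup_{\delta\in(0,1]}\delta\,\bar R_T(\pi,\mathcal I_\delta)=\log\log T+O(\log\log\log T).$$

Part (i) shows that the first term of Corollary 4.2 is optimal on each instance. Part (ii) shows that the second term cannot be removed. It is the price of not knowing the gaps, so by (i) it cannot be forced on one instance in isolation. Our lower bounds concern Gaussian rewards, and particular sub-Gaussian families may be easier.

## 6 Illustrative Instances

We report no simulations. Two families show how the bounds differ from earlier ones.

**Equal gaps.** If all gaps equal $\Delta$, then $\mathrm{Ent}=0$ and the regret of ScaleTest is $O\big((L+\log\log(16/\Delta))/\Delta\big)$. Once $L\ge\log\log(16/\Delta)$, not knowing the gap costs only a constant factor. The third and fourth rows of Table 3.1 lose unbounded factors here.

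**A staircase.** Take $2^j$ items of gap $2^{j-k}$ for each $j=0,\dots,k-1$. Then $L=2^k$, $H_1=k2^k$ and $\mathrm{Ent}=\log k$. The optimal regret is $(1+o(1))H_1\log\log L$. Hence $O(H_1)$ is unattainable even when all gaps are known. The second and third rows of Table 3.1 give order $H_1\log L$.

# Supplementary Material

## A Useful facts

**Fact A.1 (Ville's inequality).** A nonnegative supermartingale started at $1$ ever reaches level $a$ with probability at most $1/a$. Consequently, a random walk with centred $1$-sub-Gaussian steps reaches $a>0$ within $n$ steps with probability at most $e^{-a^2/(2n)}$.

**Fact A.2 (Wald's identity with Lorden, 1970).** Let a random walk have i.i.d. steps $\xi$ with mean $\mu>0$ and finite variance. The expected time for it to exceed $b\ge0$ is at most $(b+\mathbb E\xi^2/\mu)/\mu$.

**Fact A.3 (Change of measure).** Let $P$ be the law of a run on a Gaussian instance. Obtain $Q$ by resetting to $0$ the means of the first $m$ rewards of each item in a set $A$. For every event $E$ determined by the labelling and the history up to time $T$,
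$$P(E)\log\frac1{Q(E)}\le\frac12\sum_{j\in A}\Delta_j^2\,\mathbb E_P\min\{N_j,m\}+\log2 .$$
By the chain rule, the first term on the right is $\mathrm{KL}(P\|Q)$. The inequality then follows from data processing and $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$.

## B Analysis of ScaleTest$(\gamma)$

### B.1 Proof of Theorem 4.1

The following lemma is proved in Appendix B.2. Each test uses fresh rewards, so the lemma applies conditionally on the ordering and on all earlier tests.

**Lemma B.1.** *Consider one test with a fixed $\rho$ and $\gamma\le1/16$.*

*(i) For item $1$, $\Pr(\tau<\infty)\le\gamma$.*

*(ii) For an item $i$ at scale $r$ with $\rho_r>0$, let $\ell=\log\frac1{\gamma\rho_r}$. Then $\Delta_i^2\,\mathbb E\tau\le2\ell+\log(2+\ell)+20$.*

*(iii) For an item at scale $r$, $\Pr(16\tau\ge4^r)\ge1/2$.*

**Step 1: Reduce to one pass.** Each pass starts afresh. It ends only if item $1$ is rejected, which has probability at most $\gamma$. Hence $R_\infty\le R^{(1)}/(1-\gamma)$, where $R^{(1)}$ is the expected regret of one pass.

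In a pass, item $i\ne1$ is tested only if it precedes item $1$, or follows item $1$ and item $1$ is rejected. This has probability at most $\alpha:=(1+\gamma)/2$.

Let $\tau_i$ and $\ell_i$ be the values of $\tau$ and $\ell$ in the test of item $i$. Set both to $0$ if it is not tested, and put
$$u:=\frac1{H_1}\sum_{i\neq1}\frac{\mathbb E\ell_i}{\Delta_i}.$$
Lemma B.1(ii) and Jensen's inequality give
$$R^{(1)}\le H_1\big(2u+\log(2+u)+20\big).\tag{B.1}$$
Since $\rho\ge p/2$ always,
$$H_1u\le\alpha\sum_{i\ne1}\frac{\log(1/p_{r(i)})}{\Delta_i}+H_1\log\frac2\gamma<\infty.\tag{B.2}$$

**Step 2: Bound the normalizer.** A completed test of length $\tau$ increments a set of scales of total weight $\sum_{r:\,4^r\le16\tau}2^r\le8\sqrt\tau$. These sets are nested. So $V$ is the total weight of all completed tests except a longest one.

Omitting a longest test leaves no more weight than omitting the test of item $1$. Therefore, throughout the pass,
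$$V\le V^*:=8\sum_{i\ne1}\sqrt{\tau_i}\le4\sum_{i\ne1}\Big(\Delta_i\tau_i+\frac1{\Delta_i}\Big).$$
By (B.1), $\mathbb EV^*\le CH_1(1+u)$. Jensen's inequality then gives
$$\mathbb E\log(1+V^*/H_1)\le\log(1+u)+C.\tag{B.3}$$

**Step 3: Bound the cost of learning the scales.** Suppose an item $i$ at scale $r$ begins its test. If $c_r\le1$, then $\ell_i\le\log(2/\gamma)+\log(1/p_r)$.

If $c_r=k+1\ge2$, then $\rho_r\ge2^rk/(2V)$. Using $W_r\le2^{r+1}L_r$, we get
$$\ell_i\le\log\frac4\gamma+\log\frac{H_1}{W_r}+\log\Big(1+\frac{V^*}{H_1}\Big)+\log^+\frac{L_r}k ,$$
where $\log^+=\max\{\log,0\}$.

The count $c_r$ never decreases during a pass. By Lemma B.1(ii) and (iii), each test of an item at scale $r$ stops almost surely and increases $c_r$ with conditional probability at least $1/2$. So for each value of $c_r$, the expected number of such tests that begin at that value is at most $2$.

We also have $1/\Delta_i\le2^{r+1}$ and $\sum_{k\ge1}\log^+(L_r/k)\le L_r$. Summing over the items gives
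$$H_1u\le\alpha H_1\mathrm{Ent}+H_1\log\frac4\gamma+H_1\,\mathbb E\log\Big(1+\frac{V^*}{H_1}\Big)+\sum_{r\text{ occupied}}2^{r+1}\Big(4\log\frac1{p_r}+2L_r\Big).\tag{B.4}$$

**Step 4: Conclusion.** Put $z:=\alpha\Lambda/H_1+\log(1/\gamma)$. Note that $\sum_r2^rL_r\le H_1$ and $8\le16\alpha$. Whichever term attains the minimum in $\Lambda$, (B.2)–(B.4) give
$$u\le z+\log(1+u)+C .$$
Since $\log(1+u)\le1+u/2$, we first get $u\le2z+C$. Substituting back gives $u\le z+\log(1+z)+C$. By (B.1),
$$R^{(1)}\le H_1\big(2z+3\log(1+z)+C\big)\le(1+\gamma)\Lambda+CH_1\log\frac{2+\Lambda/H_1}\gamma .$$
Dividing by $1-\gamma$ completes the proof. ∎

### B.2 Proof of Lemma B.1

**(i)** For item $1$, $M_n$ is a nonnegative supermartingale with $M_0=1$. Apply Fact A.1.

**(ii)** Let $\theta=(2+\ell)^{-1/2}$. Since $\ell\ge\log16$, we have $\theta\le1/2$. Choose an interval $U$ in the closure of $B_r$ that contains $\Delta_i$ and has length $\theta2^{-r-1}\le\theta\Delta_i$. Then $\tilde\rho(U)=\theta\rho_r$.

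Let $g_s$ be the $s$-th reward, and let $\xi_s$ be the average of $-\lambda g_s-\lambda^2/2$ over $\lambda\in U$. By Jensen's inequality,
$$\log M_n\ge\log(\theta\rho_r)+\xi_1+\dots+\xi_n .$$
So the test has stopped once this walk exceeds $\ell+\log(1/\theta)$.

Because $\lambda\Delta_i-\lambda^2/2=(\Delta_i^2-(\lambda-\Delta_i)^2)/2$, the mean $\mu$ of $\xi_s$ lies in $[(1-\theta^2)\Delta_i^2/2,\ \Delta_i^2/2]$. Its variance is at most $(1+\theta)^2\Delta_i^2$. Hence $\mathbb E\xi_s^2/\mu\le7$, and Fact A.2 gives
$$\Delta_i^2\,\mathbb E\tau\le\big(2\ell+\log(2+\ell)+14\big)\Big(1+\frac1{1+\ell}\Big)\le2\ell+\log(2+\ell)+20 .$$

**(iii)** Let $n_0=\lfloor1/(16\Delta_i^2)\rfloor$. If $\tau>n_0$, then $16\tau>\Delta_i^{-2}\ge4^r$. So it suffices to show $\Pr(\tau>n_0)\ge1/2$, and we may assume $n_0\ge1$.

Let $\tilde Y_n=Y_n-n\Delta_i$, and let $\tilde M_n$ be the mixture formed from $\tilde Y_n$. By Fact A.1, with probability at least $1-e^{-49/32}-e/15>1/2$,
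$$\tilde Y_n<\frac7{16\Delta_i}\quad\text{and}\quad\tilde M_n<\frac{15}e\qquad\text{for all }n\le n_0 .$$
On this event, $Y_n<1/(2\Delta_i)$ for all $n\le n_0$. For $\lambda>1/(n\Delta_i)$, the integrand of $M_n$ is therefore at most $1$. For $\lambda\le1/(n\Delta_i)$, it is at most $e$ times the integrand of $\tilde M_n$. Thus $M_n\le1+e\tilde M_n<16\le1/\gamma$ for all $n\le n_0$. ∎

## C Analysis of the lower bounds

### C.1 Two symmetry lemmas

Place the items at the algorithm's $L$ *positions* by a uniformly random bijection. Draw the reward sequence of each item in advance. Let $P$ be the resulting law, and put $x_i:=\Delta_i^2\,\mathbb E_PN_i$. Then $\bar R_T=\sum_{i\ne1}x_i/\Delta_i$.

The first lemma says that each item must be explored to its own scale with probability about $1/2$.

**Lemma C.1.** *Let $T\ge2/\Delta^2$ and $\zeta:=2\bar R_T/(\Delta T)$. For $i\ne1$ and $\eta\in(0,1)$,*
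$$P(N_i>\eta^2/\Delta_i^2)\ge(1-\eta)/2-\zeta .$$

*Proof.* Let $a=\lfloor\eta^2/\Delta_i^2\rfloor$. Let $B$ be the event that, within the horizon, item $1$ is selected for the $(a+1)$-th time while item $i$ has been pulled at most $a$ times. Then $\{N_i\le a\}\subseteq B\cup\{N_1\le a\}$.

The event $\{N_1\le a\}$ requires at least $T/2$ suboptimal pulls. Their expected number is at most $\bar R_T/\Delta$, so this event has probability at most $\zeta$.

Let $B'$ be $B$ with the two items exchanged. The events $B$ and $B'$ are disjoint, and they depend on the rewards of these two items only through the first $a$ of each. If the first $a$ rewards of item $i$ are given mean $0$, the random placement makes $B$ and $B'$ equally likely. Then $B$ has probability at most $1/2$. By Pinsker's inequality, this modification changes probabilities by at most $\sqrt{a\Delta_i^2/4}\le\eta/2$. So $P(B)\le(1+\eta)/2$. ∎

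The second lemma says that an item cannot be singled out before its rewards differ from those of the others. This holds even if the algorithm examines the others at length.

**Lemma C.2.** *Let $Q$ be a law under which the placement is uniform, all rewards are independent, and the first $m$ rewards of each item in a set $A$ are standard Gaussian. For $i\in A$ and $I\subseteq\{0,\dots,m\}$,*
$$Q\big(i\text{ is the only }j\in A\text{ with }N_j\in I\big)\le1/|A| .$$

*Proof.* Call the rewards of an item after its $m$-th its *tail*. Condition on:

- the algorithm's internal randomness;
- the positions and rewards of the items outside $A$;
- the first $m$ rewards at each of the remaining $|A|$ positions;
- the tail of each item in $A$.

The first $m$ rewards have the same law for all items in $A$. So the placement of $A$ on the remaining positions is still uniform. Let $s$ be the position of item $i$. Say that one of these positions is *opened* at its $(m+1)$-th pull.

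The rest of the placement can be revealed as it is needed. Draw a uniform ordering of the tails of $A\setminus\{i\}$, independently of $s$. Whenever a position other than $s$ is opened, give it the next unused tail. This generates the run with the correct law.

Define a *reference run* that gives the next unused tail to every opened position, and is aborted if the tails run out. It does not depend on $s$. If $s$ is never opened in the actual run, the two runs coincide.

On the event in the lemma, $s$ is never opened. So $s$ is the unique one of the $|A|$ positions whose count in the reference run lies in $I$. Since $s$ is uniform and independent of the reference run, this has probability at most $1/|A|$. ∎

**Windows.** For an integer $x\ge1$, set
$$\eta:=\frac1{6(x+4)},\qquad n:=\lceil e^{x+4}\rceil,\qquad I(\delta):=\mathbb N\cap\Big(\frac{\eta^2}{\delta^2},\frac{x}{\eta\delta^2}\Big].$$
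Let $d$ be the least integer with $4^{d-1}\ge x/\eta^3$, so that $d\le Cx$. We use three properties.

- **(W1)** If the scale of $\delta'$ exceeds that of $\delta$ by at least $d$, then $\delta'<2^{1-d}\delta$. Hence $I(\delta)$ and $I(\delta')$ are disjoint.
- **(W2)** If $T\ge 2/\Delta^2$, $x_i\le x$ and $\zeta\le\eta/2$, then $P(N_i\in I(\Delta_i))\ge\frac12-2\eta$. This follows from Lemma C.1 and Markov's inequality.
- **(W3)** Since $1-6\eta=\frac{x+3}{x+4}$, we have $(\frac12-3\eta)\log(n+1)>\frac{x+3}2>\frac{x+1}2+\log2$.

### C.2 Proof of Theorem 5.1

**Step 1: Preliminaries.** We may assume $\bar R_T\le H_1(1+\mathrm{Ent})$, since otherwise there is nothing to prove. We have $\mathrm{Ent}\le\log L$ and $H_1\ge1/\Delta$. So the assumption on $T$ gives $T\ge2/\Delta^2$ and
$$\zeta\le\frac1{12(4+\log L)}.\tag{C.1}$$
Lemma C.1 with $\eta=1/2$ gives $x_i\ge\frac14(\frac14-\frac1{48})\ge\frac1{20}$ for every $i\neq1$. Hence $\bar R_T\ge H_1/20$.

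For an integer $x\ge1$, let $J(x)$ be the number of scales containing an item with $x_i\le x$. Steps 2 and 3 prove that
$$J(x)\le Cx^2e^x.\tag{C.2}$$
This is trivial for $x\ge\log L$, so let $x<\log L$. Take the window parameters for this $x$. By (C.1), $\zeta\le\eta/2$.

**Step 2: Choose witnesses.** Let $q=n/\eta$, which is an integer, and suppose $J(x)\ge d(n+q)$. Then we can choose $n+q$ items with $x_i\le x$ whose scales differ pairwise by at least $d$. Let $F$ consist of the $n$ chosen items with the smallest gaps.

By (W1), the windows of the other $q$ items are disjoint. So each count $N_j$ with $j\in F$ lies in at most one of them. Hence one of these $q$ items, say $i$, satisfies
$$P\big(N_j\in I(\Delta_i)\text{ for some }j\in F\big)\le n/q=\eta .$$
Let $A=F\cup\{i\}$. Let $E$ be the event that $i$ is the only item of $A$ whose count lies in $I(\Delta_i)$. By (W2), $P(E)\ge\frac12-3\eta$.

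**Step 3: Change of measure.** Let $m=\lfloor x/(\eta\Delta_i^2)\rfloor$. Obtain $Q$ by resetting to $0$ the means of the first $m$ rewards of each item in $A$. Lemma C.2 gives $Q(E)\le1/(n+1)$.

The items of $F$ lie at distinct scales, all at least $r(i)+d$. Therefore
$$m\sum_{j\in F}\Delta_j^2\le\frac x\eta\cdot\frac43\cdot4^{1-d}\le\frac43\eta^2\le1 .$$
Fact A.3 now gives
$$\Big(\frac12-3\eta\Big)\log(n+1)\le\frac{x+1}2+\log2,$$
which contradicts (W3). So $J(x)<d(n+q)$, which proves (C.2).

**Step 4: Conclusion.** For each occupied scale, let $y_r=\min_{i:\,r(i)=r}x_i$. Grouping the scales by the integer $x$ with $y_r\in[x-1,x)$ and using (C.2), we get
$$Z:=\sum_{r\text{ occupied}}\frac{e^{-y_r}}{(1+y_r)^4}\le\sum_{x\ge1}\frac{J(x)\,e^{1-x}}{x^4}\le C .$$
Let $\bar y=\sum_r(W_r/H_1)y_r$, so that $\bar R_T\ge H_1\bar y$. Apply Gibbs' inequality with the probability vector $e^{-y_r}(1+y_r)^{-4}/Z$, and then Jensen's inequality:
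$$\mathrm{Ent}\le\sum_r\frac{W_r}{H_1}\big(y_r+4\log(1+y_r)\big)+\log Z\le\bar y+4\log(1+\bar y)+C .$$
Either $\bar y\ge\mathrm{Ent}$, or this inequality gives $\bar y\ge\mathrm{Ent}-4\log(1+\mathrm{Ent})-C$. ∎

### C.3 Proof of Theorem 5.2

**Step 1: Locate the counts.** Rounding $x$ up changes only $C$, so let $x$ be an integer. If $x>\log T$, the claim is trivial, because at most $T$ scales meet $[T^{-1/3},1]$.

Otherwise, take $\delta\ge T^{-1/3}$ with $\bar R_T(\mathcal I_\delta)\le x/\delta$. On this instance, $x_2\le x$ and $\zeta\le2T^{-1/3}\log T$. For a large enough absolute $T_0$, we have $T\ge2/\delta^2$ and $\zeta\le\eta/2$. By (W2), the event $\{N_2\in I(\delta)\}$ has probability at least $\frac12-2\eta$ on $\mathcal I_\delta$.

**Step 2: Change of measure.** Let $Q$ be the law in which item $2$ has mean $0$ throughout. It is the same for all $\delta$. We assume nothing about the algorithm's performance under $Q$.

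Suppose at least $d(n+1)$ scales contain a $\delta$ as in Step 1. By (W1), we can choose $n+1$ such values with disjoint windows. One of them has $Q(N_2\in I(\delta))\le1/(n+1)$. Fact A.3 with $A=\{2\}$ and $m=T$ gives
$$\Big(\frac12-2\eta\Big)\log(n+1)\le\frac x2+\log2,$$
which contradicts (W3). So the number of such scales is less than $d(n+1)\le Cxe^x$. ∎

### C.4 Proof of Corollary 5.3

**(i)** The lower bounds follow from Theorem 5.1. For the upper bounds, apply Theorem 4.1 with $p_r=W_r/H_1$ and $\gamma=1/(16+\mathrm{Ent})$. Then $\Lambda=H_1\mathrm{Ent}$.

**(ii)** Since $\bar R_T\le\bar R_\infty$, letting $T\to\infty$ in Theorem 5.2 shows that at most $Cxe^x$ scales contain a $\delta$ with $\delta\bar R_\infty(\mathcal I_\delta)\le x$. For large $k$, take $x=\log k-2\log\log k$. Then all but $O(k/\log k)$ of the scales in $[k/2,k]$ satisfy $\delta\bar R_\infty>x$ throughout. On these scales $\log\log(1/\delta)=\log k+O(1)$, which gives the lower bound.

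For the upper bound, (4.1) gives $\Lambda\le(1+o(1))\delta^{-1}\log\log(1/\delta)$ as $\delta\to0$, while $H_1\sim1/\delta$. Apply Theorem 4.1.

**(iii)** Suppose an algorithm's supremum is at most $x$, where $x\ge1$. At least $\frac13\log_2T$ scales meet $[T^{-1/3},1]$. Theorem 5.2 therefore gives $Cxe^x\ge\frac13\log_2T$, so $x\ge\log\log T-O(\log\log\log T)$.

For the upper bound, run ScaleTest with the default prior and $\gamma=1/(16+\log\log T)$. If $\delta\le T^{-1/2}$, then $\delta R_T\le\delta^2T\le1$. Otherwise the scale of $\delta$ is at most $\frac12\log_2T$. Theorem 4.1 and (4.1) then give $\delta R_T\le\log\log T+O(\log\log\log T)$. ∎
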